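# The Worst-Case Optimal Size of a Random Reduced Kernel for Lagrangian Support Vector Machine Classification of Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonlinear Newton support vector machine of Fung and Mangasarian [4] is trained on $m$ points using $r$ randomly chosen columns of the kernel matrix. Consider data separable with margin $1/B$ by a positive semidefinite kernel bounded by one, where $B$ exceeds an absolute constant. For $r\le m/2$ and the best error weight, we show that the worst-case expected test error is $\min\{1,\ B^2/r+B\sqrt r/m\}$, up to absolute constant factors. For $m\ge 8B^2$ it is therefore best to keep about $(Bm)^{2/3}$ columns, which gives an error of order $(B^2/m)^{2/3}$. Keeping a tenth of the columns, or all of them, gives a worst-case error of order at least $(B^2/m)^{1/2}$.

When $m/\log^3m$ exceeds a constant multiple of $B^2$, we also construct a single distribution in dimension $O(m^2)$, separable with margin $1/B$ by a Gaussian kernel, that resists tuning. With probability at least $1/2$, its error is of order at least $(B^2/m)^{2/3}$ for every Gaussian width, every error weight, and every $r\le m/2$ or $r=m$. The conventional kernel support vector machine attains $B^2/m$.

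**Keywords** *classification, Lagrangian support vector machines, reduced kernel, leave-one-out error, lower bounds*

## 1 Introduction

This paper determines how far the nonlinear classifier computed by the finite Newton method of [4] can be improved, on separable data, by choosing its parameters. Following [9], that classifier penalizes the 2-norm of the kernel coefficients, so its dual problem contains the product $K(A,A')K(A,A')'$ in place of the kernel. In [4, Section 5.2.2] the Gaussian parameter $\mu$ and the error weight $\nu$ are tuned, and the full kernel is compared with a reduced kernel [7] that keeps a random 10% of the columns. The reduced kernel has the higher test correctness on two of the three datasets [4, Table 3]. This raises two questions: can discarding columns really improve the classifier, and by how much?

We answer both in the worst case. For margin $1/B$, with $B$ above an absolute constant, the following orders of magnitude are necessary and sufficient for a small expected error $\epsilon$.

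| Classifier | Training points | Kernel columns |
|---|---|---|
| Reduced kernel, 10% of the columns | $B^2/\epsilon^{2}$ | $B^2/\epsilon^{2}$ |
| Reduced kernel of the best size | $B^2/\epsilon^{3/2}$ | $B^2/\epsilon$ |

The lower bound in the first row also holds for the full kernel product. For the conventional kernel support vector machine (SVM), order $B^2/\epsilon$ points are known to suffice.

The closest earlier work concerns kernel values used as features. Balcan, Blum and Vempala [2] showed that order $B^2/\epsilon$ random columns admit a separator with error $\epsilon$. Counting dimensions then gives a sample size of $B^2/\epsilon^2$, up to logarithms, for empirical error minimization. Srebro [12] determined how much margin is lost when a kernel is used as a similarity measure. His lower bound concerns the margin, and does not bound the error of a trained classifier from below. Balcan, Blum and Srebro [1] improved the labeled sample size by passing to a 1-norm formulation. Subsampling as a form of regularization is analyzed in [10], and for general convex losses in [3], but with the norm of the kernel's Hilbert space as the penalty. The reduced SVM itself was studied experimentally in [8] and through design and spectral criteria in [6]. We know of no published bound, upper or lower, with the exponent $2/3$ for this classifier.

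The paper is arranged as follows. Section 2 states the classification problem. Section 3 gives a leave-one-out inequality and derives the upper bound from it. Section 4 gives the matching lower bound for each kernel size. Section 5 gives the Gaussian example.

Our notation follows [4]. Vectors are columns, a prime denotes transposition, $e$ is a vector of ones, and $x_+$ is $x$ with its negative components set to zero. The $p$th row of a matrix $H$ is $H_p$. We write $\|\cdot\|$ for the 2-norm or a Hilbert space norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E$ for expectation. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Reduced Kernel Classification

Let $K$ be a symmetric positive semidefinite kernel with $K(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. A distribution of pairs $(x,y)$ with $y=\pm1$ is **$B$-separable** for $K$ if there are $g\in\mathcal H$ and $\beta\in R$ such that
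$$y(g(x)-\beta)\ge1\ \text{ almost surely},\qquad \|g\|^2+\beta^2\le B^2. \tag{1}$$
As in [4], the offset is included when measuring the margin. The error of a function $f$ is $\mathrm{err}(f):=\Pr(yf(x)\le0)$.

Draw $(x_1,y_1),\dots,(x_m,y_m)$ independently. Let $A$ have rows $x_q'$ and let $D:=\mathrm{diag}(y_q)$. Since the order of the sample is random, we may take the random reduced set $\bar A$ to consist of the first $r$ points. We call these points **landmarks**. The case $r=m$ is the full kernel. For $z=(v,\gamma)\in R^{r+1}$ put
$$f_z(x):=\sum_{l=1}^r v_lK(x,x_l)-\gamma .$$
The Newton method of [4] terminates at the solution $u$ of
$$\min_{u\ge0}\ \varphi(u):=\tfrac12u'Qu-e'u,\qquad Q=\frac I\nu+HH',\quad H=D[K(A,\bar A')\ \ -e]. \tag{2}$$
The classifier, as in [4, Code 5.1 and Equation (37)], is $f:=f_{\bar z}$ with $\bar z=(\bar v,\bar\gamma)=H'u$. Thus
$$\bar v_l=\sum_q y_qu_qK(x_q,x_l),\qquad \bar\gamma=-\sum_qy_qu_q. \tag{3}$$

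The optimality conditions of (2) are $u\ge0$, $Qu-e\ge0$ and $u'(Qu-e)=0$. They give $u_q=\nu(1-y_qf(x_q))_+$ and
$$W:=e'u=\|\bar z\|^2+\frac{\|u\|^2}{\nu}=\min_z\ \big(\|z\|^2+\nu\|(e-Hz)_+\|^2\big)>0. \tag{4}$$
For every $z$ we have
$$\bar z'z=\sum_qu_qy_qf_z(x_q). \tag{5}$$
Let $N$ be the number of sample points labeled $+1$, and let $W_+$ be the sum of their multipliers $u_q$. By (4) and the Cauchy–Schwarz inequality,
$$W_+\le\sqrt{N\nu W}. \tag{6}$$

## 3 Leave-One-Out Error and the Upper Bound

Let $u^p$ solve (2) with the added constraint $u_p=0$. This deletes row $p$ of $H$ and keeps all its columns. Call $p$ a **leave-one-out error** if $H_pH'u^p\le0$.

The classical argument [5] bounds the number of such errors by a multiple of $W/\nu+rW$. We replace $rW$ by its square root. As in the span bound of Vapnik and Chapelle [13], we move the multiplier of the deleted point onto other support vectors. Here we use only support vectors with comparable multipliers, and we make the move invisible to the leading singular directions of the landmarks.

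**Proposition 3.1 Leave-One-Out Bound** *For any number of rows, the number of leave-one-out errors is at most $16W/\nu+58\sqrt{rW}$.*

**Proof** *(i) Approximation of the rows.* We claim that for each integer $k\ge0$ there is an orthogonal projection $\Pi$ on $R^{r+1}$, of rank at most $k$, such that
$$\|(I-\Pi)H_p'\|^2\le\frac{2r}{k+1}\quad\text{for all }p. \tag{7}$$
For $k=0$ this holds because $\|H_p\|^2\le r+1$.

For $k\ge1$, consider the operator $T:\mathcal H\to R^r$ that evaluates a function at the landmarks. Its squared singular values sum to $\sum_lK(x_l,x_l)\le r$, so the $k$th largest of them is at most $r/k$. The first $r$ entries of $H_p$ form the vector $y_pTK(\cdot,x_p)$, and $\|K(\cdot,x_p)\|\le1$. Projecting onto the span of the last coordinate axis and the leading $\min\{k-1,r\}$ left singular vectors gives (7).

*(ii) A consequence of one error.* Let $p$ be an error, so that $(Qu^p-e)_p\le-1$. Then $u_p>0$, since otherwise $u^p=u$. Let $\delta$ vanish wherever $u$ does, and suppose that $\delta_p\ge u_p$ and $\delta_q\le u_q$ for $q\ne p$. Convexity and the optimality conditions for $u$ and $u^p$ give
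$$\varphi(u)+\tfrac12\delta'Q\delta=\varphi(u-\delta)\ge\varphi(u^p)+(Qu^p-e)'(u-\delta)\ge\varphi(u)+\delta_p-u_p .$$
Hence
$$\delta'Q\delta\ge2(\delta_p-u_p). \tag{8}$$

*(iii) Errors with comparable multipliers.* Fix $0<s\le\nu/32$. Let $S$ be the set of errors with $s<u_p\le2s$, and let $n:=|S|$. Write $H_S$ for the corresponding rows of $H$ and $Q_S$ for the corresponding principal submatrix of $Q$. Take $k=\lfloor n/32\rfloor$ in (7), and let $P$ be the orthogonal projection of $R^S$ onto the null space of $\Pi H_S'$.

Since $\mathrm{tr}(I-P)\le n/32$, at least $n/2$ indices $p$ have $P_{pp}\ge15/16$. For such an index, $\sum_{q\ne p}P_{qp}^2=P_{pp}-P_{pp}^2\le1/16$. Let $\delta$ be $4s$ times column $p$ of $P$, extended by zeros. Then $\delta_q\le s<u_q$ for the other $q\in S$, and $\delta_p-u_p\ge7s/4$. By (8), $(PQ_SP)_{pp}\ge7/(32s)$. Summing over these indices and using (7),
$$\frac{7n}{64s}\le\mathrm{tr}(PQ_SP)\le\frac n\nu+\|(I-\Pi)H_S'\|_F^2\le\frac{n}{32s}+64r .$$
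Therefore $n\le820rs$.

*(iv) Summation.* Let $0<\tau\le\nu/16$. Applying (iii) with $s=\tau/2,\tau/4,\dots$ shows that at most $820r\tau$ errors have $u_p\le\tau$. At most $W/\tau$ indices have $u_p>\tau$. The choice $\tau=\min\{\nu/16,\sqrt{W/(820r)}\}$ gives the result. □

It remains to estimate $W$, which we do by comparison with ridge regression on the landmarks.

**Theorem 3.2 Upper Bound** *Let (1) hold, let $1\le r\le m/2$, and let $\nu=r/m$. Then*
$$\mathbb E\,\mathrm{err}(f)\le48\frac{B^2}r+150\frac{B\sqrt r}m. \tag{9}$$
*More generally, for $\lambda\ge1$ and $\nu=r/(m\lambda^2)$, inequality (9) holds with $r$ replaced by $r/\lambda$ and $B^2$ replaced by $\|g\|^2+\lambda\beta^2$.*

**Proof** Draw $m+1$ points, and let $W$ refer to this larger sample with the same $r$ landmarks. Deleting any point $p>r$ leaves a sample of size $m$ that is independent of that point. There are at least $m/2$ such indices. Proposition 3.1 and Jensen's inequality therefore give
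$$\mathbb E\,\mathrm{err}(f)\le\frac2m\Big(\frac{16\,\mathbb EW}\nu+58\sqrt{r\,\mathbb EW}\Big). \tag{10}$$

Let $K_n$ be the kernel matrix of the first $n$ points, and put
$$a^n:=(K_n+\lambda I)^{-1}(g(x_1),\dots,g(x_n))'.$$
The evaluation operator $T$ at these points satisfies $TT^*=K_n$. Since $\sigma/(\sigma+\lambda)^2\le1/(4\lambda)$ for $\sigma\ge0$, it follows that $\|a^n\|^2\le\|g\|^2/(4\lambda)$.

Let $\hat g:=\sum_{l\le r}a^r_lK(\cdot,x_l)$. The values of $g-\hat g$ at the landmarks form the vector $\lambda a^r$, whose squared norm is at most $\lambda\|g\|^2/4$. By block elimination, $(g-\hat g)(x_{r+1})$ equals $a^{r+1}_{r+1}$ times a Schur complement lying in $(0,1+\lambda]$. The components of $a^{r+1}$ are identically distributed, so
$$\mathbb E\,(g-\hat g)(x_{r+1})^2\le\frac{(1+\lambda)^2\|g\|^2}{4\lambda(r+1)}\le\frac{\lambda\|g\|^2}{r}.$$
The same bound holds at each of the at most $m$ points that are not landmarks.

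Now use $z=(a^r,\beta)$ in (4). By (1), its slack at $x_q$ is at most $|(g-\hat g)(x_q)|$. Hence
$$\mathbb EW\le\beta^2+\|g\|^2\Big(\frac1{4\lambda}+\frac{\nu\lambda}4+\frac{\nu\lambda m}r\Big)\le\frac{3}{2\lambda}\big(\|g\|^2+\lambda\beta^2\big).$$
Substituting this in (10) completes the proof. □

For comparison, the conventional kernel SVM with $\nu=1$ has $Q=I+D(K(A,A')+ee')D$ and $W\le B^2$. In (8), let $\delta_p=2u_p$ be the only nonzero component. Since $Q_{pp}\le3$, every error has $u_p\ge1/6$. This recovers the classical rate, with expected error at most $6B^2/(m+1)$.

We show next that both terms of (9) are necessary.

## 4 Lower Bound for Every Kernel Size

With too few columns, the classifier misses parts of the distribution. With too many, memorizing rare points costs less norm than learning the rule that labels them. Sagawa et al. [11] used a similar comparison of norms to explain errors on minority groups.

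We need one fact about random matrices. By [14, Theorem 5.39], the least singular value of an $n_1\times n_2$ matrix of independent uniform signs is at least $\sqrt{n_1}-C\sqrt{n_2}-s$ with probability at least $1-2\exp(-cs^2)$, for every $s\ge0$. Consequently there is an absolute constant $C_0\ge1$ such that
$$n_1\ge C_0n_2\ \Longrightarrow\ \Pr(\sigma_{\min}^2\ge n_1/4)\ge0.95. \tag{11}$$

**Theorem 4.1 Lower Bound** *There are absolute constants $c,B_0>0$ with the following property. For $B\ge B_0$ and $1\le r\le m$, there is a distribution on a Euclidean unit ball, $B$-separable for the linear kernel, such that with probability at least $1/2$,*
$$\mathrm{err}(f)\ge c\min\Big\{1,\ \frac{B^2}r+\frac{B\sqrt r}m\Big\}\quad\text{for all }\nu>0 .$$

**Proof** It suffices to give one distribution with error at least $c\min\{1,B^2/r\}$ and, when $r\ge B^2$, another with error at least $cB\sqrt r/m$.

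*(i) Too few columns.* Let $k:=\min\{\lfloor B^2\rfloor-1,r\}$ and let $a_0,\dots,a_k$ be orthonormal. For $j\ge1$, give each of the points $\pm a_j$ probability $1/(8r)$ and label $\pm1$. Put the remaining probability on $a_0$, with label $+1$. Then (1) holds with $g(x)=\sum_ja_j'x$ and $\beta=0$.

The expected number of pairs $\pm a_j$ that contain a landmark is at most $k/4$. So with probability at least $1/2$, at least $k/2$ pairs contain none. On each such pair $f(a_j)=f(-a_j)$, and hence $\mathrm{err}(f)\ge k/(16r)$.

*(ii) Too many columns.* Let $r\ge B^2$. We choose a small absolute constant $\theta$, and then choose $B_0$ large in terms of $\theta$. The constants $C$ do not depend on $\theta$. Put
$$\eta:=5/B,\qquad \pi:=\theta B\sqrt r/m,\qquad d:=\lceil20C_0\pi m\rceil .$$
Then $1\le\pi m\le\theta r$, and in particular $\pi\le\theta$. Let $a,b$ be orthonormal vectors orthogonal to $R^d$. Let $\xi:=\sigma/(2\sqrt d)$, where $\sigma$ is uniform on $\{\pm1\}^d$. The distribution has three types of points.

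| Point | Label | Probability |
|---|---|---|
| $a/2$ | $-1$ | $1/2$ |
| $b/2+\xi$ | $-1$ | $1/2-\pi$ |
| $(1+\eta)a/2+\xi$ | $+1$ | $\pi$ |

All points lie in the unit ball, and (1) holds with $g(x)=4a'x/\eta$ and $\beta=1+2/\eta$.

By the Markov and Chernoff inequalities, and by (11) conditionally on the types, the following hold together with probability at least $1/2$:

- We have $N\le20\pi m$, and at most $20\theta r$ landmarks are positive.
- Each negative type supplies at least $r/4$ landmarks, and $a/2$ occurs at least $m/4$ times in the sample.
- If $N\ge1$, the $d\times N$ matrix of the vectors $\sigma$ of the positive points has $\sigma_{\min}^2\ge d/4$.
- The matrix with rows $(1,\sigma')$, taken over the landmarks of the second type, has $\sigma_{\min}^2\ge r/16$.

For the last item, multiply the rows by independent signs before applying (11). This does not change the singular values. Fix such a sample and any $\nu>0$.

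We first bound the offset. By the third item, some $w\in R^d$ with $\|w\|^2\le64N$ has $w'\xi=2$ at every positive sample point. By the fourth, $w-\|w\|b=\sum_lv_lx_l$ for some $v$ with
$$\|v\|^2\le\frac{64d}r\cdot128N\le C\theta^2B^2 .$$
The vector $z=(v,1)$ satisfies $Hz\ge e$. Hence (4) gives $\bar\gamma^2\le1+C\theta^2B^2<B^2/100$, that is, $\eta|\bar\gamma|<1/2$.

Write $f(x)=\bar w'x-\bar\gamma$. We claim that
$$G:=f\big((1+\eta)a/2\big)=(1+\eta)f(a/2)+\eta\bar\gamma<0 .$$
This is immediate if $f(a/2)\le-1/2$.

Otherwise the multipliers of the copies of $a/2$ sum to at least $\nu m/8$. Taking $z=0$ in (4) gives $W\le\nu m$, so (6) gives $W_+\le\nu m\sqrt{20\theta}\le\nu m/32$. Thus $\bar\gamma>0$ by (3). Moreover, the vector $h:=\sum_qy_qu_qx_q$ satisfies $a'h\le-\nu m/32$ and $\|h\|\le\nu m$. By (3),
$$a'\bar w=\sum_{l\le r}(a'x_l)(x_l'h)\le-\frac r{16}\cdot\frac{\nu m}{32}+20\theta r\nu m<0 .$$
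So $G=(1+\eta)a'\bar w/2-\bar\gamma<0$ in this case too.

At a new positive point, $f=G+\bar w'\xi$. Since $\xi$ is symmetrically distributed, $\mathrm{err}(f)\ge\pi/2$. □

**Corollary 4.2 Optimal Kernel Size** *Let $B\ge B_0$. Define $\mathcal E(r):=\inf_\nu\sup\mathbb E\,\mathrm{err}(f)$, where the supremum is over the kernels of Section 2 and their $B$-separable distributions.*

*(i) For $1\le r\le m/2$, $\mathcal E(r)$ is within absolute constant factors of $\min\{1,\ B^2/r+B\sqrt r/m\}$.*

*(ii) For $m\ge8B^2$, the minimum of $\mathcal E(r)$ over $1\le r\le m$ is within absolute constant factors of $(B^2/m)^{2/3}$. This order is attained by $r=\lfloor(Bm)^{2/3}\rfloor$ and $\nu=r/m$. In contrast, $\mathcal E(r)\ge cB/\sqrt m$ for $m/10\le r\le m$.*

**Proof** Combine Theorems 3.2 and 4.1. The decreasing term $B^2/r$ and the increasing term $B\sqrt r/m$ both equal $(B^2/m)^{2/3}$ at $r=(Bm)^{2/3}\le m/2$. □

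The distribution in Theorem 4.1 depends on $r$, and its kernel has no width to tune. The next section removes both limitations at the optimal rate.

## 5 A Gaussian Example That Resists Tuning

In this section $K(x,\tilde x)=\exp(-\mu\|x-\tilde x\|^2)$.

**Theorem 5.1 Limit of Tuning** *There are absolute constants $c,C_1>0$ with the following property. Let $B^2\ge200$, $m\ge2$ and $m\ge C_1B^2\log^3m$. There is a distribution in dimension $O(m^2)$, $B$-separable for the Gaussian kernel with $\mu=1$, such that with probability at least $1/2$,*
$$\mathrm{err}(f)\ge c\,(B^2/m)^{2/3}$$
*simultaneously for all $\mu>0$, all $\nu>0$, and all $r$ with $1\le r\le m/2$ or $r=m$.*

The three parameters may therefore be chosen with full knowledge of the test error. The proof occupies the rest of this section. We again choose a small absolute constant $\theta$ first, and then choose $C_1$ large in terms of $\theta$. The constants $C$ depend on neither.

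### 5.1 Description of the distribution

Put
$$k:=\lfloor B^2/200\rfloor,\quad L:=(m/k)^{1/3},\quad d:=\lceil kL\rceil,\quad M:=100m^2,\quad r_1:=\theta kL^2 .$$
Taking $C_1$ large makes $L/\log m$ as large as we wish. In particular $d/4\le r_1\le m/2$.

Take orthonormal vectors $b$, $c_1,\dots,c_d$, $a_1,\dots,a_k$ and $\tilde a_1,\dots,\tilde a_M$. Within each row of the following table the points are equally likely.

| Points | Label | Total probability |
|---|---|---|
| $c_i$ | $+1$ | $\theta/L^2$ |
| $o_{jh}:=(a_j+\sqrt3\,\tilde a_h)/2$ | $-1$ | $1/L^2$ |
| $p_i:=(b+c_i)/\sqrt2$ | $-1$ | $1/4$ |
| $b$ | $-1$ | $1/4$ |
| $0$ | $-1$ | the remainder, at least $1/4$ |

The points $o_{jh}$ with a given $j$ form **cluster** $j$. The frequent points $p_i$ make it cheap to memorize the positive sample points, while the clusters make it expensive to be positive at the unseen ones.

To check separability, let $\mu=1$ and expand $\exp(2x'\tilde x)$ in its power series. This shows that the function $\exp(-\|x\|^2)(\alpha+w'x)$ has squared norm $\alpha^2+\|w\|^2/2$ in $\mathcal H$. Take
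$$g(x):=-\exp(-\|x\|^2)\Big(4+10\,b'x+14\sum_ja_j'x\Big),\qquad\beta:=-3 .$$
Then $g-\beta$ equals $-1$ at the origin and $3-4\exp(-1)>1$ at each $c_i$. At all other points it is at most $3-11\exp(-1)<-1$. Also $\|g\|^2+\beta^2=75+98k\le B^2$, so (1) holds.

### 5.2 A typical sample

Let $V_0$ be the set of indices $i$ for which $c_i$ occurs in the sample. Let $n_i(r)$ be the number of copies of $p_i$ among the first $r$ points.

**Lemma 5.2 Typical Sample** *With probability at least $1/2$, all of the following hold.*

*(a) The sampled cluster points have distinct indices $h$.*

*(b) For every $r$, at most $20r/L^2$ of the first $r$ points are cluster points.*

*(c) We have $N\le20\theta d$, and $\sum_{i\in V_0}(n_i(r)+1)^{-1}\le C\theta d^2/r$ for every $r$.*

*(d) Every cluster has at least $L/4$ sample points with index above $m/2$. Every $p_i$ occurs among the first $\lfloor r_1\rfloor$ points. For every $r\ge d/4$, each of $0$ and $b$ occurs at least $r/8$ times among the first $r$ points.*

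**Proof** Part (a) fails with probability at most $m^2/(2M)=0.005$. By Chernoff and union bounds, part (d) fails with probability at most $Cm\exp(-c\theta L)\le0.05$.

For the other parts we use Doob's maximal inequalities. The running means of independent copies of a variable $X\ge0$ form a reversed martingale. Their supremum therefore exceeds $20\,\mathbb EX$ with probability at most $0.05$, and has expectation at most $2(\mathbb EX^2)^{1/2}$. The first inequality shows that (b) fails with probability at most $0.05$.

For (c), put $T_i:=\max_r r/(n_i(r)+1)$. In an infinite sample, $T_i$ is at most the supremum of the running means of the waiting times for $p_i$. These are geometric with mean $4d$, so $\mathbb ET_i\le12d$. Conditionally on everything else, the indices $i$ of the positive points are uniform. By Markov's inequality, each of
$$N\le20\theta d,\qquad\sum_iT_i\le240d^2,\qquad\sum_{i\in V_0}T_i\le\frac{20N}d\sum_iT_i$$
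fails with probability at most $0.05$. Together they imply (c). □

### 5.3 Analysis of the classifier

Fix a sample satisfying Lemma 5.2, and fix any $\mu,\nu,r$ allowed by the theorem. We show that $\mathrm{err}(f)\ge\theta/(2L^2)$, which proves Theorem 5.1.

Put $t:=\exp(-\mu)$ and $\psi(s):=t^{2-2s}-t^2$. For a unit vector $x$ define
$$\kappa_x:=K(\cdot,x)-tK(\cdot,0).$$
Then $\kappa_x(0)=0$, and $\kappa_x(\tilde x)=\psi(x'\tilde x)$ for every unit vector $\tilde x$. Since $\psi(0)=0$, there is a number $G$ such that
$$f(x)=G+\sum_{l\le r}\bar v_l\,\psi(x'x_l)\quad\text{for all unit vectors }x. \tag{12}$$

Write $\omega:=\psi(1/4)$, $\psi_*:=\psi(1/\sqrt2)$ and $\psi_1:=\psi(1)$. For every $\mu>0$,
$$0<\omega\le\psi_*\le\psi_1,\qquad \omega\psi_1\le\psi_*^2,\qquad\omega\le1-t,\qquad t\psi_*\le3\omega. \tag{13}$$
Indeed, $\psi$ is increasing and log-concave on $s>0$, so $\omega\psi_1\le\psi(5/8)^2\le\psi_*^2$. The last two inequalities follow from $\omega=t^{3/2}(1-\sqrt t)$ and
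$$t\psi_*=t^{3-\sqrt2}(1-t^{\sqrt2})\le2\sqrt2\,t^{3/2}(1-\sqrt t).$$

**Very small kernels.** Suppose $r<d/4$. By (b), at most $20\theta k\le k/2$ clusters contain a landmark. Hence at least a quarter of the points $o_{jh}$ are orthogonal to all landmarks, as are at least half of the points $c_i$. By (12), $f$ takes the same value $G$ at all these points. Thus $\mathrm{err}(f)\ge\theta/(2L^2)$.

From now on $r\ge d/4$. It suffices to prove that $f(c_i)<0$ for at least half of the indices $i$. Note that $|V_0|\le N\le d/4$.

**Small positive weight.** Suppose $W_+\le W/10$, and let $i\notin V_0$. By (3),
$$f(c_i)=\sum_qy_qu_qR_q,\qquad R_q:=1+\sum_{l\le r}K(c_i,x_l)K(x_l,x_q).$$
The landmarks at the origin give $R_q\ge1+rt^2/8$ for every $q$. If $y_q=1$, then $x_q=c_j$ with $j\ne i$. Every point $x$ of the distribution satisfies $\|c_i-x\|^2+\|x-c_j\|^2\ge2$, so in this case $R_q\le1+rt^2$. Therefore
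$$f(c_i)\le(1+rt^2)\Big(\frac W{10}-\frac{9W}{80}\Big)<0 .$$

**Large positive weight.** It remains to treat $W_+>W/10$. Then $N\ge1$, and (6) gives $W\le100N\nu$. By (4) and (c),
$$\|u\|/\nu\le C\sqrt{\theta d}. \tag{14}$$
Put $Z:=d/(\omega\sqrt r)$. In steps (i)–(iii) we prove
$$\|\bar z\|\le C\sqrt\theta\,Z\qquad\text{and}\qquad G\le-\tfrac12 . \tag{15}$$

We specify test vectors $z$ through the functions $f_z$, dividing each coefficient equally among the landmarks at the same location. A coefficient $\alpha$ divided among $n$ copies contributes $\alpha^2/n$ to $\|z\|^2$.

*(i) A memorizing vector.* Let $V$ be the set of $i\in V_0$ for which $p_i$ or $c_i$ is a landmark. For $i\in V$, put $\xi_i:=p_i$ if $p_i$ is a landmark, and $\xi_i:=c_i$ otherwise. Define $z^+$ by
$$f_{z^+}:=\frac1{\psi_*}\Big(\sum_{i\in V}\kappa_{\xi_i}-\Big(N+\frac{\psi_1}{\psi_*}\Big)\kappa_b\Big).$$
This function is at least $1$ at $c_i$ for $i\in V$. It vanishes at the other $c_i$, at the cluster points and at the origin. The sum over $V$ is at most $\psi_1+N\psi_*$ at each $p_j$ and at $b$, while $\kappa_b\ge\psi_*$ there. So $f_{z^+}\le0$ at those points.

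By (13), the coefficients at $b$ and at $0$ have magnitude at most $(N+1)/\omega$. Parts (c) and (d) now give
$$\|z^+\|^2\le\frac1{\omega^2}\Big(\sum_{i\in V}\frac2{n_i(r)+1}+\frac{16(N+1)^2}r\Big)\le C\theta Z^2. \tag{16}$$

*(ii) Proof of (15) for $r>r_1$.* Here $V=V_0$ by (d). By (4) and (5),
$$W/10<W_+\le\bar z'z^+\le\sqrt W\,\|z^+\| .$$
Hence $\|\bar z\|\le\sqrt W\le10\|z^+\|$, which is the first part of (15).

If $r=m$, the same argument applies to the vector $z^0$ defined by
$$f_{z^0}:=\frac1{\psi_1}\Big(\sum_{i\in V_0}\kappa_{c_i}-\kappa_b\Big).$$
This function equals $1$ at the positive sample points and is at most $0$ at the negative ones. Also $\psi_1^2\|z^0\|^2\le N+1+8N^2/m\le10N$. Thus
$$\psi_1\|\bar z\|\le C\sqrt{\theta d}\qquad\text{if }r=m. \tag{17}$$

From each cluster choose $\lceil L/4\rceil$ sample points with index above $m/2$. This gives at least $d/8$ points in all. Let $S_j$ be the sum of $\bar v_l$ over the landmarks in cluster $j$. By (a) and (12), a chosen point $x_q$ of cluster $j$ has
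$$f(x_q)=\begin{cases}G+\omega S_j,&r\le m/2,\\ G+\omega S_j+(\psi_1-\omega)\bar v_q,&r=m.\end{cases}$$
By (b), $\sum_j|S_j|\le\sqrt{20r}\,\|\bar z\|/L$. Average the inequality $1+f(x_q)\le u_q/\nu$ over the chosen points and apply the Cauchy–Schwarz inequality. This gives
$$1+G\le\frac{\|u\|}{\nu\sqrt{d/8}}+\frac{\omega\sqrt{20r}}{kL}\|\bar z\|+\frac{\psi_1\|\bar z\|}{\sqrt{d/8}},$$
where the last term is present only if $r=m$. The terms are each at most $C\sqrt\theta$, by (14), the first part of (15), and (17) respectively. Hence $G\le-1/2$.

*(iii) Proof of (15) for $d/4\le r\le r_1$.* Let $U$ be the set of indices of the unit sample points that are orthogonal to all landmarks. At these points $f=G$. By (b), at least $k/2$ clusters contain no landmark. By (a) and (d), $U$ therefore contains at least $kL/8$ negative points. Each has $u_q/\nu\ge1+G$, so (14) gives $1+G\le C\sqrt\theta\le1/2$.

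To bound $\|\bar z\|$, put $G_0:=\max\{G,-1\}\in[-1,0]$. By (3) and (5),
$$\|\bar z\|^2=\sum_qu_qy_q\big(f(x_q)-G_0\big)-G_0\bar\gamma .$$
If $G\ge-1$, the terms with $q\in U$ vanish. If $G<-1$, they are nonpositive, because the negative points of $U$ then have $u_q=0$. Every other term is at most $2u_q$, because $u_q>0$ implies $y_qf(x_q)<1$. Therefore
$$\|\bar z\|^2\le2\sum_{q\notin U}u_q+\|\bar z\|. \tag{18}$$

Let $O$ index the landmarks that are cluster points, so that $|O|\le20\theta k$. Define $z^-$ by
$$f_{z^-}:=\frac{t-K(\cdot,0)}{1-t}-\frac1\omega\Big(\kappa_b+\sum_{l\in O}\kappa_{x_l}\Big).$$
This function vanishes on $U$ and at every $c_i$, and is at most $-1$ at all other sample points. By (13), (d) and $|O|+1\le r$,
$$(1+\|z^-\|)^2\le\frac{C(1+|O|)}{\omega^2}\le\frac{Ck}{\omega^2}\le C\theta Z^2 .$$
The last step uses $\omega^2Z^2\ge d^2/r_1\ge k/\theta$.

For $z=z^++z^-$, the value $y_qf_z(x_q)$ is zero on $U$ and at least $1$ off $U$. So (5) gives
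$$\sum_{q\notin U}u_q\le\|\bar z\|\big(\|z^+\|+\|z^-\|\big).$$
With (16) and (18), this yields $\|\bar z\|\le1+2\|z^+\|+2\|z^-\|\le C\sqrt\theta\,Z$.

*(iv) The unseen positive points.* By (3), the coefficient $\bar v_l$ depends only on the location of $x_l$. Write $\bar v(x):=\sum_qy_qu_qK(x_q,x)$. Let $i\notin V_0$. The function $\kappa_{p_i}$ is nonnegative on the sample and vanishes at its positive points. Hence
$$\bar v(p_i)-t\,\bar v(0)=\sum_qy_qu_q\kappa_{p_i}(x_q)\le0 .$$
By (d), $|\bar v(0)|\le\sqrt{8/r}\,\|\bar z\|$.

Since $\sum_in_i(r)\le r$ and $|V_0|\le d/4$, at least $d/2$ indices satisfy both $i\notin V_0$ and $n_i(r)\le4r/d$. For each of them, (12), (13) and (15) give
$$f(c_i)=G+\psi_*n_i(r)\,\bar v(p_i)\le-\frac12+3\omega\cdot\frac{4r}d\sqrt{\frac8r}\cdot C\sqrt\theta\,Z\le-\frac12+C\sqrt\theta<0 .$$

In every case, then, $\mathrm{err}(f)\ge\theta/(2L^2)=(\theta/2)(k/m)^{2/3}$. Since $k\ge B^2/400$, Theorem 5.1 follows. □

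## 6 Conclusion

For $B$-separable data with $B\ge B_0$ and $r\le m/2$, we have determined the worst-case error of the reduced classifier of [4] up to absolute constants. When $m\ge8B^2$, keeping about $(Bm)^{2/3}$ random columns instead of a fixed fraction improves the error exponent from $1/2$ to $2/3$. Under the conditions of Theorem 5.1, tuning the Gaussian width, the error weight and the kernel size cannot improve it further. The remaining gap to the exponent $1$ comes from the formulation, since the Newton method of [4] applies equally to the conventional kernel matrix.

Our hard distributions depend on $m$ and $B$, and their dimension is not bounded. The results concern uniformly random columns and the 2-norm penalty. They leave open what other selection rules can achieve, and what happens in a fixed input dimension.
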